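\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DNN}{\cF^{\textup{DNN}}}
\newcommand{\fh}{\widehat f_n}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of the fast convergence rates\\ of deep neural network classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
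We give an elementary, self-contained proof of the convergence rates that Kim, Ohn and Kim
obtained for a deep neural network (DNN) classifier with the ReLU activation and the hinge
loss. It covers all three of their models: (1) a smooth decision boundary, (2) a smooth
conditional class probability, and (3) the margin condition. The main observation is that a
H\"older function is close to a maximum of polynomials, and that a single sum of ReLU nodes
detects whether a maximum is positive. The network therefore needs neither a partition of
unity nor a way of finding the grid cell of its input. The estimation error is controlled by
one exponential moment. The networks have bounded depth, and the factor $\log^3 n$ in the
original rates becomes $\log n$. The rate for the cross-entropy follows from the same two steps.

\noindent
Keywords: Classification, Deep neural network, Hinge loss, Noise condition, Polynomial minorant
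\end{abstract}

\section{Introduction}

Under a low noise condition, the excess risk of a classifier can decay faster than $n^{-1/2}$
\citep{mammen,tsybakov,audibert}. \citet{kim} showed that minimizing the empirical hinge risk
over sparse ReLU networks yields such rates in three different models, with only the size of
the network changing from one model to another. Related results are now available for
compositional class probabilities \citep{zhang25}, for Barron regular boundaries under a margin
condition \citep{garcia}, and for definable decision sets \citep{kinn}.

The proof of \citet{kim} has a stochastic part and an approximation part. The first combines a
large deviation inequality of \citet{shen} with peeling and a variance bound of
\citet{steinwart}. The second starts from the approximation theorems of \citet{schmidt} and
\citet{pv}. The most direct later treatment we know is that of \citet{zhang25}, who use an
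oracle inequality in expectation together with the same variance bound. That approach still
needs a network that approximates a given H\"older function. The usual constructions of such
a network localize Taylor polynomials. Some multiply them by a partition of unity, using
approximate multiplication networks at every grid point \citep{yarotsky,schmidt}. Others cut
the domain into cells and must then deal with the neighborhoods of the cell boundaries
\citep{pv,lu}; see \citet{nagler} for a recent streamlined account.

In this paper, we show that the network need not localize at all. From the Taylor polynomial of
a H\"older function $g$ at a grid point $\bz$, we subtract a polynomial penalty. The result is a
polynomial $Q_\bz$ that lies below $g$ on the whole cube and is close to $g$ near $\bz$. Hence
$g\approx\max_\bz Q_\bz$. A classifier only has to compare $g$ with a level $s$, and
\[
\max_\bz Q_\bz(\bx)>s\quad\Longleftrightarrow\quad\sum_\bz\big(Q_\bz(\bx)-s\big)_+>0 .
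\]
Once a fixed list of monomials has been computed, this test costs one node per grid point. In
each of the three models, the required network is a one-line formula in such sums.

For the stochastic part, we use that the hinge loss is linear on $[-1,1]$. The noise condition
then enters through one pointwise inequality, and no chaining, peeling or tail bound is needed.
The whole proof, including the approximation theory and the entropy bound, uses nothing deeper
than Taylor's theorem and Jensen's inequality.

Several ingredients are borrowed. For smoothness at most one, a maximum of penalized values is
the extension formula of \citet{mcshane}, whose Lipschitz case is realized by ReLU networks in
\citet{pz}. Maxima of quadratic minorants are familiar in max-plus approximation \citep{akian}.
Squaring by sawtooth functions is due to \citet{yarotsky}, with bounded-depth versions in
\citet{pv} and \citet{lu}. The entropy bound is standard \citep{schmidt}. So is the exponential
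moment argument, which is an instance of the central condition of \citet{erven}; the linearity
of the hinge loss was exploited by \citet{lecue}. The step that we have not seen elsewhere is
the use of global polynomial minorants, for arbitrary smoothness, in place of localization.

Section 2 defines the estimator. Section 3 states the three rates for the hinge loss and
discusses two hypotheses that the original proof uses tacitly. Section 4 treats the
cross-entropy, and Section 5 concludes. All proofs are in the Appendix.

\subsection{Notations}

We write $\sigma(z)=\max\{z,0\}$ and $[N]=\{1,\dots,N\}$, and $\|\cdot\|_\infty$ is the supremum
norm. The H\"older ball $\cH^{\alpha,r}([0,1]^p)$ consists of the functions whose partial
derivatives up to order $k=\lceil\alpha\rceil-1$ are continuous and bounded by $r$, and whose
derivatives of order $k$ are $(\alpha-k)$-H\"older with constant $r$. The constants in
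$\lesssim$ and $O(\cdot)$ depend only on the fixed parameters of the model. They never depend on
the sample size $n\ge2$, the grid resolution $m\ge2$, or the particular distribution. Exponents
involving an infinite parameter are read as limits, and $t^\infty=0$ for $0<t<1$.

\section{Estimation of the classifier with DNNs}

We observe $n$ independent copies $(\bX_i,Y_i)$ of $(\bX,Y)\in\cX\times\{-1,1\}$, where
$\cX=[0,1]^d$. Put
\[
\eta(\bx)=\Pr(Y=1\mid\bX=\bx),\qquad \Delta(\bx)=|2\eta(\bx)-1| .
\]
A Bayes classifier is a measurable map $C^*:\cX\to\{-1,1\}$ with $(2\eta-1)C^*=\Delta$. With the
convention $\sign 0=1$, the excess risk of $f:\cX\to\R$ is
\[
\cE(f,C^*)=\Pr(\sign f(\bX)\ne Y)-\Pr(C^*(\bX)\ne Y)
=\E\big[\Delta(\bX)\one\{\sign f(\bX)\ne C^*(\bX)\}\big].
\]

\subsection{Linearity of the hinge loss}

Let $\phi(z)=\sigma(1-z)$ be the hinge loss. For $\|f\|_\infty\le1$, put $w=|f-C^*|\in[0,2]$.
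Then
\begin{equation}\label{eq:linear}
\phi(yf(\bx))-\phi(yC^*(\bx))=y\{C^*(\bx)-f(\bx)\}=y\,C^*(\bx)\,w(\bx).
\end{equation}
Take expectations, and note that $w\ge1$ wherever $\sign f\ne C^*$. The excess hinge risk thus
satisfies
\begin{equation}\label{eq:compare}
\cE_\phi(f,C^*):=\E\big[\phi(Yf(\bX))-\phi(YC^*(\bX))\big]=\E[\Delta(\bX)w(\bX)]\ge\cE(f,C^*),
\end{equation}
which is the comparison inequality of \citet{zhang04}.

\subsection{The DNN classifier}

A DNN is a composition of affine maps, with $\sigma$ applied coordinatewise between consecutive
maps. Let $\DNN(L,N,S,B,F)$ be the set of functions $f:\cX\to[-F,F]$ computed by a DNN with at
most $L$ hidden layers, at most $N$ nodes per layer, and at most $S$ nonzero weights and biases,
all lying in $[-B,B]$. Given a loss $\phi$ and a class $\cF_n$, the estimator $\fh$ is any
measurable choice of a minimizer of $\sum_{i=1}^n\phi(Y_if(\bX_i))$ over $\cF_n$.

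\section{Fast convergence rates with the hinge loss}

In this section $\phi$ is the hinge loss, and the Tsybakov noise condition holds with an
exponent $q\in[0,\infty]$.
\begin{itemize}
\item[(N)] There are $c_N>0$ and $t_0\in(0,1)$ with $\Pr(\Delta(\bX)\le t)\le c_Nt^q$ for
$0<t\le t_0$.
\end{itemize}
One family of architectures serves all three cases. Put $\rho=(q+1)/(q+2)$. For an integer
$p\ge0$ and $b\in(0,\infty]$, let
\begin{equation}\label{eq:class}
m=\big\lceil c\,(n/\log n)^{\rho/(b+p\rho)}\big\rceil,\qquad
\cF_n(p,b)=\DNN(c,\,cm^p,\,cm^p,\,m^c,\,1),
\end{equation}
where $c$ is a sufficiently large integer depending only on the parameters of the model.
Theorems \ref{th:sb}--\ref{th:mar} are Theorems 1--3 of \citet{kim}, with $\log n$ in place of
$\log^3n$ and with their two tacit hypotheses written out (see Section \ref{sec:remarks}).

\subsection{Case 1: Smooth boundary}

Let $\bx_{-j}$ denote $\bx$ with its $j$th coordinate deleted. The class $\cC^{\alpha,r,K,T}$
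consists of the classifiers that equal $1$ exactly on a disjoint union $A_1\cup\dots\cup A_T$ of
\textit{pieces}
\begin{equation}\label{eq:piece}
A_t=\bigcap_{k=1}^K\big\{\bx\in\cX:x_{j_{tk}}\ge g_{tk}(\bx_{-j_{tk}})\big\},\qquad
j_{tk}\in[d],\quad g_{tk}\in\cH^{\alpha,r}([0,1]^{d-1}).
\end{equation}

\begin{theorem}\label{th:sb}
Suppose that \textup{(N)} holds, that $C^*\in\cC^{\alpha,r,K,T}$, and that $\bX$ has a Lebesgue
density bounded by a constant $c_D$. Then, with $\cF_n=\cF_n(d-1,\alpha)$,
\[
\E\big[\cE(\fh,C^*)\big]\lesssim
\left(\frac{\log n}{n}\right)^{\frac{\alpha(q+1)}{\alpha(q+2)+(d-1)(q+1)}} .
\]
\end{theorem}

\subsection{Case 2: Smooth conditional class probability}

Neither this case nor the next requires $\bX$ to have a density.

\begin{theorem}\label{th:scp}
Suppose that \textup{(N)} holds and that $\eta\in\cH^{\beta,r}([0,1]^d)$. Then, with
$\cF_n=\cF_n(d,\beta(q+1))$,
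\[
\E\big[\cE(\fh,C^*)\big]\lesssim
\left(\frac{\log n}{n}\right)^{\frac{\beta(q+1)}{\beta(q+2)+d}} .
\]
\end{theorem}

The exponent agrees with that of the minimax lower bound of \citet{audibert}.

\subsection{Case 3: Margin condition}

Let $D^*$ be the decision boundary, that is, the set of points at which $C^*:\cX\to\{-1,1\}$ is
discontinuous. The margin condition with exponent $\gamma\in[1,\infty]$ limits the mass within a
small Euclidean distance of $D^*$.
\begin{itemize}
\item[(M)] There are $c_M>0$ and $\epsilon_0\in(0,1)$ with
$\Pr(\dist(\bX,D^*)\le\epsilon)\le c_M\epsilon^\gamma$ for $0<\epsilon\le\epsilon_0$.
\end{itemize}

\begin{theorem}\label{th:mar}
Suppose that \textup{(N)} and \textup{(M)} hold and that $C^*\in\cC^{\alpha,r,K,T}$. Then, with
$\cF_n=\cF_n(d-1,\alpha\gamma)$,
\[
\E\big[\cE(\fh,C^*)\big]\lesssim
\left(\frac{\log n}{n}\right)^{\frac{\alpha(q+1)}{\alpha(q+2)+(d-1)(q+1)/\gamma}} .
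\]
\end{theorem}

\subsection{Remarks regarding the hypotheses}\label{sec:remarks}

The preprint of \citet{kim} does not state the density bound in Theorem \ref{th:sb}, but uses it
when an approximation bound for the Lebesgue measure is applied to the law of $\bX$. It also
writes the decision boundary as $\{\eta=1/2\}$, and its proof takes this set to contain the
boundaries of the pieces. In that case it contains our $D^*$, so their margin condition implies
(M).

Neither hypothesis can simply be dropped. Let $d\ge2$ and $K=T=1$. Choose smooth bumps $h_i\ge0$,
$i\ge2$, with disjoint supports in $[0,1]^{d-1}$, so small that $g_I=\sum_{i\in I}h_i$ lies in
$\cH^{\alpha,r}$ for every index set $I$. Choose $\bz_i$ with $h_i(\bz_i)>0$, and let
$\bX=(\bz_i,0)$ with probability $\pi_i\propto1/(i\log^2i)$. Let $C^*(\bx)=1$ exactly when
$x_d\ge g_I(\bx_{-d})$, and let $\eta=(1+C^*)/2$. Then (N) holds for every $q$, the set
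$\{\eta=1/2\}$ is empty, and $(\bz_i,0)$ has label $-1$ exactly when $i\in I$. If $I$ is drawn by
fair coin tosses, any classifier errs with probability $1/2$ at each unobserved point. Its
worst-case expected excess risk is therefore at least $\frac12\sum_{i>n+1}\pi_i\gtrsim1/\log n$.

Bounded depth, on the other hand, is not essential. The proofs use only that $\cF_n$ contains one
particular network and has small entropy. Suppose that the depth and the sparsity in
\eqref{eq:class} are multiplied by $\lceil\log n\rceil$, as in \citet{kim}, and that $m$ is
defined with $\log^3n$. The same proofs then give the original rates, with $\log^3n$, for these
larger classes.

\section{Use of cross-entropy}

Now let $\phi(z)=\log(1+e^{-z})$. In place of (N), we assume that $\eta$ is nearly $0$ or $1$ for
most inputs. For given $F_n\in[1,n]$ and $\lambda_n\ge0$, the condition is
\begin{itemize}
\item[(E)] $\Pr\big(\,|\log\{\eta(\bX)/(1-\eta(\bX))\}|>F_n\big)\ge1-\lambda_n$.
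\end{itemize}

\begin{theorem}\label{th:ce}
Suppose that \textup{(E)} and \textup{(M)} hold and that $C^*\in\cC^{\alpha,r,K,T}$. Define $m$ by
\eqref{eq:class} with $(\rho,p,b)=(1,d-1,\alpha\gamma)$, and let
$\cF_n=\DNN(c,cm^{d-1},cm^{d-1},F_nm^c,F_n)$. Then, with $\kappa=\alpha/\{\alpha+(d-1)/\gamma\}$,
\[
\E\big[\cE(\fh,C^*)\big]\lesssim F_n\big\{\lambda_n+e^{-F_n}+(\log n/n)^\kappa\big\}.
\]
\end{theorem}

Take $F_n=\kappa(\log n-3\log\log n)$, the value fixed in the proof of Theorem 4 of \citet{kim},
and $\lambda_n\lesssim e^{-F_n}$. The bound then becomes their rate
$n^{-\kappa}(\log n)^{3\kappa+1}$.

\section{Concluding Remarks}

All four rates rest on one fact: a network of bounded depth with $O(m^p)$ parameters can compare
an $\alpha$-smooth function of $p$ variables with a given level, up to a tolerance of order
$m^{-\alpha}$. The models differ only in how much the resulting band of uncertainty contributes
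to the risk.

We have not tried to remove the last logarithm. The entropy-optimal networks of \citet{nagler}
would be the natural tool, at the price of a much longer construction. Nor do we address the gap
between Theorem \ref{th:sb} and the minimax rate of \citet{tsybakov}, for which we refer to
\citet{hu}.

\appendix
\section{Appendix}

We say that a class $\cF_n$ has \textit{entropy at most $H$} if it has a subset of at most $e^H$
functions, called a net, that comes within $1/n$ of each of its members in the supremum norm.

\subsection{An oracle inequality for general surrogate losses}

\begin{lemma}\label{lem:oracle}
Let $\phi$ be $1$-Lipschitz, and let $\cF_n$ have entropy at most $H$. For a fixed measurable
function $\psi$, put $Z_f=\phi(Yf(\bX))-\psi(\bX,Y)$ and $R(f)=\E Z_f$. Suppose that, for some
$\zeta>0$ and $a\ge0$,
\[
\zeta|Z_f|\le1\quad\text{and}\quad\zeta\,\E Z_f^2\le R(f)/2+a\qquad\text{for all }f\in\cF_n .
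\]
Then
\[
\E R(\fh)\le2\inf_{f\in\cF_n}R(f)+2a+\frac{2H}{\zeta n}+\frac3n .
\]
\end{lemma}

\begin{proof}
Let $R_n(f)$ be the sample mean of $Z_f$, and put $W_f=R(f)/2-a-R_n(f)$. Since
$e^{-u}\le1-u+u^2$ for $|u|\le1$,
\[
\E e^{-\zeta Z_f}\le1-\zeta\{R(f)/2-a\}\le e^{-\zeta\{R(f)/2-a\}} .
\]
By independence, $\E e^{\zeta nW_f}\le1$. With $f$ ranging over the net, Jensen's inequality gives
\[
\zeta n\,\E\max_fW_f\le\log\sum_f\E e^{\zeta nW_f}\le H .
\]
The map $f\mapsto W_f$ is $\frac32$-Lipschitz in the supremum norm, so
$\E W_{\fh}\le H/(\zeta n)+3/(2n)$. Finally, $R(\fh)=2R_n(\fh)+2a+2W_{\fh}$, and
$\E R_n(\fh)\le\E R_n(f)=R(f)$ for every $f\in\cF_n$.
\end{proof}

\subsection{Generic convergence rate for the hinge loss}

\begin{lemma}\label{lem:hinge}
Let $\phi$ be the hinge loss and assume \textup{(N)}. If $\cF_n$ consists of functions bounded by
$1$ and has entropy at most $H$, where $H\ge1$, then
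\[
\E\big[\cE(\fh,C^*)\big]\lesssim\inf_{f\in\cF_n}\cE_\phi(f,C^*)+(H/n)^\rho .
\]
\end{lemma}

\begin{proof}
The excess risk is at most $1$, so we may assume $H\le n$. Put $t=t_0(H/n)^{1/(q+2)}\le t_0$,
$\zeta=t/4$ and $\psi(\bx,y)=\phi(yC^*(\bx))$. By \eqref{eq:linear} and \eqref{eq:compare},
$|Z_f|=w(\bX)\le2$ and $R(f)=\E[\Delta(\bX)w(\bX)]$. Pointwise,
\[
\zeta w^2\le tw/2\le\Delta w/2+t\,\one\{\Delta\le t\} .
\]
Hence Lemma \ref{lem:oracle} applies with $a=c_Nt^{q+1}$. Each of $a$, $H/(\zeta n)$ and $1/n$ is
$\lesssim(H/n)^\rho$, and \eqref{eq:compare} completes the proof.
\end{proof}

\subsection{Entropy of the class of DNNs}

\begin{proposition}\label{prop:entropy}
For $L,S,B\ge1$ and $N\ge d$, the class $\DNN(L,N,S,B,F)$ has entropy $O(LS\log(nNB))$.
\end{proposition}

\begin{proof}
Pad each hidden layer with zero nodes to width $N$, and put $A=(N+1)B$. By induction on $l$, the
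values in layer $l$ are bounded by $A^l$. If two networks of the same depth have parameters
within $\epsilon$ of each other, their values in layer $l$ differ by at most $lA^l\epsilon$,
because
\[
(N+1)\epsilon A^{l-1}+NB\,(l-1)A^{l-1}\epsilon\le lA^l\epsilon .
\]
Take $1/\epsilon=n(L+1)A^{L+1}$. Group the networks of the class by their depth and by the
integers $\lfloor\theta/\epsilon\rfloor$, where $\theta$ runs over the at most $(L+1)A^2$
parameters. Choosing one network from each group gives a net. At most $S$ of the integers are
nonzero. Listing their positions and values shows that there are at most
$(L+1)\{(L+1)A^2\cdot4B/\epsilon\}^S$ groups, and we take logarithms.
\end{proof}

In particular, $\cF_n(p,b)$ has entropy $O(m^p\log n)$. The choice of $m$ in \eqref{eq:class}
gives
\begin{equation}\label{eq:balance}
m^{-b}+\left(\frac{m^p\log n}{n}\right)^\rho\lesssim
\left(\frac{\log n}{n}\right)^{\rho/(1+p\rho/b)} .
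\end{equation}
For the pairs $(p,b)$ in Theorems \ref{th:sb}--\ref{th:mar}, the right side is the asserted rate.
By Lemma \ref{lem:hinge}, each of these theorems is proved once we exhibit
\begin{equation}\label{eq:goal}
f\in\cF_n(p,b)\quad\text{with}\quad\E\big[\Delta(\bX)\,|f(\bX)-C^*(\bX)|\big]\lesssim m^{-b}.
\end{equation}

\subsection{Proof of Theorem \ref{th:sb}}

We say that a function has \textit{size $O(m^p)$} if it is computed by a DNN with $O(1)$ layers,
$O(m^p)$ nodes and nonzero parameters, and parameters bounded by $m^{O(1)}$. Such a function
belongs to $\cF_n(p,b)$ if it is bounded by $1$ and $c$ is large. Since $u=\sigma(u)-\sigma(-u)$,
two nodes per layer can store a computed value for later use. Hence a bounded number of functions
of size $O(m^p)$ can be computed side by side, combined linearly and composed, and the result
again has size $O(m^p)$.

The next proposition is the only approximation result we need. It is proved in Section
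\ref{sec:test}.

\begin{proposition}\label{prop:test}
Let $g\in\cH^{\alpha,r}([0,1]^p)$, and let $m\ge2$ be an integer. There is a function
$V_g:[0,1]^p\times\R\to[0,\infty)$ of size $O(m^p)$ such that
\[
V_g(\bx,s)\ge1\ \text{ if }s\le g(\bx),\qquad V_g(\bx,s)=0\ \text{ if }s\ge g(\bx)+\xi,
\]
where $\xi=c_1m^{-\alpha}$. The constant $c_1$ and the constants in the size depend only on $p$,
$\alpha$ and $r$.
\end{proposition}

Since $m\ge c$ in \eqref{eq:class}, we may assume below that $\xi$ is smaller than any given
positive constant.

\begin{proof}[Proof of Theorem \ref{th:sb}]
With the pieces of $C^*$ written as in \eqref{eq:piece}, define
\begin{equation}\label{eq:net}
f_1(\bx)=1-2\sigma\bigg(1-\sum_{t=1}^T\sigma\Big(1-\sum_{k=1}^K
V_{g_{tk}}(\bx_{-j_{tk}},x_{j_{tk}})\Big)\bigg).
\end{equation}
This function takes values in $[-1,1]$ and has size $O(m^{d-1})$. The $t$th summand vanishes
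outside $A_t$, and it equals $1$ on
\[
A_t^\xi=\bigcap_{k=1}^K\big\{\bx\in\cX:x_{j_{tk}}\ge g_{tk}(\bx_{-j_{tk}})+\xi\big\}.
\]
Therefore
\begin{equation}\label{eq:exact}
f_1=-1\ \text{ outside }\textstyle\bigcup_tA_t,\qquad
f_1=1\ \text{ on }\textstyle\bigcup_tA_t^\xi .
\end{equation}
So $f_1=C^*$ outside the $KT$ strips $\{0\le x_{j_{tk}}-g_{tk}(\bx_{-j_{tk}})<\xi\}$, each of
which has volume at most $\xi$. The expectation in \eqref{eq:goal} is thus at most
$2c_DKT\xi\lesssim m^{-\alpha}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:scp}}

Apply Proposition \ref{prop:test} to $\eta$, so that $\xi=c_1m^{-\beta}\le t_0/2$, and define
\[
f_2(\bx)=1-2\sigma\big(1-V_\eta(\bx,1/2)\big)\in[-1,1].
\]
This function has size $O(m^d)$. It equals $1$ where $\eta\ge1/2$ and $-1$ where
$\eta\le1/2-\xi$, so $f_2=C^*$ wherever $\Delta>2\xi$. By (N), the expectation in \eqref{eq:goal}
is at most $4\xi\Pr(\Delta(\bX)\le2\xi)\lesssim m^{-\beta(q+1)}$. \qed

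\subsection{Proof of Theorem \ref{th:mar}}

We reuse the network \eqref{eq:net}, after moving its input slightly away from the faces of the
cube. Assume $2\sqrt d\,\xi\le\epsilon_0$, and define
\[
f_3(\bx)=f_1(\bx'),\qquad\bx'=(1-2\xi)\bx+(\xi,\dots,\xi)\in[\xi,1-\xi]^d .
\]
This function also takes values in $[-1,1]$ and has size $O(m^{d-1})$.

Suppose that $\dist(\bx,D^*)>2\sqrt d\,\xi$, and let $U$ be the set of points of $\cX$ within
distance $2\sqrt d\,\xi$ of $\bx$. It contains $\bx'$, and it contains $\bx'-\xi\mathbf e_j$ for
every coordinate vector $\mathbf e_j$. Since $U$ is connected and misses $D^*$, the classifier
$C^*$ is constant on $U$. If the constant is $-1$, then $f_1(\bx')=-1$ by \eqref{eq:exact}. If it
is $1$, then $U$ lies in a single piece $A_t$, because the pieces are closed and disjoint. Then
$\bx'-\xi\mathbf e_j\in A_t$ for all $j$, so $\bx'\in A_t^\xi$ and $f_1(\bx')=1$. In both cases
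$f_3(\bx)=C^*(\bx)$. By (M),
\begin{equation}\label{eq:mar}
\Pr\big(f_3(\bX)\ne C^*(\bX)\big)\le c_M(2\sqrt d\,\xi)^\gamma\lesssim m^{-\alpha\gamma},
\end{equation}
and \eqref{eq:goal} follows. \qed

\subsection{Proof of Theorem \ref{th:ce}}

Under (E) the Bayes risk is itself small, so it suffices to bound the total risk; compare
\citet{kohler}. Indeed,
\[
\Pr(Y\ne C^*(\bX))=\E\min\{\eta(\bX),1-\eta(\bX)\}\le\lambda_n+e^{-F_n}.
\]
Take $\psi=0$. Then $0\le Z_f\le2F_n$ on $\cF_n$, so Lemma \ref{lem:oracle} applies with
$\zeta=1/(4F_n)$, $a=0$ and, by Proposition \ref{prop:entropy}, $H\lesssim m^{d-1}\log n$. The
function $F_nf_3$ belongs to $\cF_n$, and its loss is at most $e^{-F_n}$ when
$f_3(\bX)=C^*(\bX)=Y$. Hence, by \eqref{eq:mar},
\[
\E R(\fh)\lesssim R(F_nf_3)+\frac{F_nm^{d-1}\log n}{n}
\lesssim F_n\Big(\lambda_n+e^{-F_n}+m^{-\alpha\gamma}+\frac{m^{d-1}\log n}{n}\Big).
\]
The last two terms in parentheses are $\lesssim(\log n/n)^\kappa$ by \eqref{eq:balance} with
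$\rho=1$. A misclassified point has loss at least $\log2$, so $\cE(\fh,C^*)\le R(\fh)/\log2$. \qed

\subsection{Proof of Proposition \ref{prop:test}}\label{sec:test}

We first approximate a fixed polynomial.

\begin{lemma}\label{lem:poly}
Fix a polynomial $u$ on $[0,1]^p$ and an integer $k\ge1$. For every integer $m\ge2$, there is a
function $\tilde u$ of size $O(m)$ with $\|\tilde u-u\|_\infty\le m^{-k}$. The constants depend
only on $u$ and $k$.
\end{lemma}

\begin{proof}
For $s\in[-1,1]$, let $\tau(s)=\dist(ms,2\mathbb Z)\in[0,1]$ and $\ell(s)=s^2-m^{-2}\tau(s)^2$.
On the interval $|ms-2j|\le1$, $j\in\mathbb Z$, we have $\ell(s)=4js/m-4j^2/m^2$. Thus both $\tau$
and $\ell$ are continuous and piecewise linear, with $O(m)$ pieces and slopes $O(m)$. Each has
size $O(m)$, using one hidden layer. Iterating $s^2=\ell(s)+m^{-2}\tau(s)^2$ gives
\[
s^2=h(s)+m^{-2k}\,\tau^{\circ k}(s)^2,\qquad
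h(s)=\sum_{i=0}^{k-1}m^{-2i}\,\ell\big(\tau^{\circ i}(s)\big),
\]
where $\tau^{\circ i}$ is the $i$th iterate. So $h$ has size $O(m)$ and $|h(s)-s^2|\le m^{-2k}$.

Let $\cP$ be the set of polynomials for which the conclusion holds for every $k$. As $m\ge2$, it
is enough to achieve the error $Cm^{-k}$ with $C$ independent of $k$ and $m$. Hence $\cP$ is a
vector space, and it contains the affine functions. If $u\in\cP$ and $M=\|u\|_\infty+1$, then
$M^2h(\tilde u/M)$ is within $(M^2+2M)m^{-k}$ of $u^2$, so $u^2\in\cP$. Because
$4uv=(u+v)^2-(u-v)^2$, the space $\cP$ is closed under products and contains every polynomial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
If $p=0$, then $g$ is a constant and $V_g=\sigma(1+m^\alpha(g-s))$ will do. Let $p\ge1$. For each
of the $m^p$ points $\bz\in\{1/m,2/m,\dots,1\}^p$, let $P_\bz$ be the Taylor polynomial of $g$ at
$\bz$ of degree $\lceil\alpha\rceil-1$. By Taylor's theorem, there is $c_0=c_0(p,\alpha,r)>0$ such
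that
\[
|g(\bx)-P_\bz(\bx)|\le c_0\|\bx-\bz\|_\infty^\alpha=\delta\,\|m(\bx-\bz)\|_\infty^\alpha
\quad\text{on }[0,1]^p,\qquad\text{where }\delta=c_0m^{-\alpha}.
\]
Define the polynomial
\[
Q_\bz(\bx)=P_\bz(\bx)-\delta\Big(1+\sum_{i=1}^p\{m(x_i-z_i)\}^{2\lceil\alpha\rceil}\Big).
\]
Since $v^\alpha\le1+v^{2\lceil\alpha\rceil}$ for $v\ge0$, we have $Q_\bz\le g$ on the whole cube.
Moreover, every $\bx$ has a grid point $\bz$ with $\|m(\bx-\bz)\|_\infty\le1$, and for this point
$Q_\bz(\bx)\ge g(\bx)-(p+2)\delta$.

All the $Q_\bz$ are linear combinations of the same $O(1)$ monomials, namely those of degree at
most $2\lceil\alpha\rceil$, with coefficients $O(m^{2\lceil\alpha\rceil})$. Approximate each
monomial once by Lemma \ref{lem:poly}, and let $\widetilde Q_\bz$ be the corresponding combination
of the approximations. For $k=k(p,\alpha,r)$ large enough,
$\|\widetilde Q_\bz-Q_\bz\|_\infty\le\delta$, and therefore
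\[
g-(p+3)\delta\le\max_\bz\widetilde Q_\bz\le g+\delta .
\]
Now put $\xi=(p+5)\delta$ and
\[
V_g(\bx,s)=\sum_\bz\sigma\bigg(\frac{\widetilde Q_\bz(\bx)-s}{\delta}+p+4\bigg).
\]
If $s\le g(\bx)$, some term is at least $1$. If $s\ge g(\bx)+\xi$, every term vanishes. The
approximate monomials have total size $O(m)$. Each of the $m^p$ terms is one further node, whose
$O(1)$ inputs are these monomials and $s$, and whose parameters are bounded by $m^{O(1)}$. Hence
$V_g$ has size $O(m^p)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akian et~al.(2008)]{akian}
M.~Akian, S.~Gaubert, and A.~Lakhoua. The max-plus finite element method for solving
deterministic optimal control problems: basic properties and convergence analysis.
\textit{SIAM Journal on Control and Optimization}, 47:817--848, 2008.

\bibitem[Audibert and Tsybakov(2007)]{audibert}
J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers.
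\textit{Annals of Statistics}, 35:608--633, 2007.

\bibitem[Garc\'ia and Petersen(2024)]{garcia}
J.~Garc\'ia and P.~Petersen. High-dimensional classification problems with Barron regular
boundaries under margin conditions. arXiv:2412.07312, 2024.

\bibitem[Hu et~al.(2025)]{hu}
T.~Hu, R.~Liu, Z.~Shang, and G.~Cheng. Minimax optimal deep neural network classifiers under
smooth decision boundary. \textit{Journal of Machine Learning Research}, 26(136):1--38, 2025.

\bibitem[Kim et~al.(2018)]{kim}
Y.~Kim, I.~Ohn, and D.~Kim. Fast convergence rates of deep neural networks for classification.
arXiv:1812.03599, 2018. Journal version: \textit{Neural Networks}, 138:179--197, 2021. Our
numbering and comments refer to the preprint.

\bibitem[Kinn and Petersen(2026)]{kinn}
C.~Kinn and P.~Petersen. Fast approximation and learning of binary classification tasks in
o-minimal structures using ReLU neural networks. arXiv:2607.01266, 2026.

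\bibitem[Kohler and Langer(2025)]{kohler}
M.~Kohler and S.~Langer. Statistical theory for image classification using deep convolutional
neural network with cross-entropy loss under the hierarchical max-pooling model.
\textit{Journal of Statistical Planning and Inference}, 234:106188, 2025.

\bibitem[Lecu\'e(2007)]{lecue}
G.~Lecu\'e. Optimal rates of aggregation in classification under low noise assumption.
\textit{Bernoulli}, 13:1000--1022, 2007.

\bibitem[Lu et~al.(2021)]{lu}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions.
\textit{SIAM Journal on Mathematical Analysis}, 53:5465--5506, 2021.

\bibitem[Mammen and Tsybakov(1999)]{mammen}
E.~Mammen and A.~B. Tsybakov. Smooth discrimination analysis.
\textit{Annals of Statistics}, 27:1808--1829, 1999.

\bibitem[McShane(1934)]{mcshane}
E.~J. McShane. Extension of range of functions.
\textit{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

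\bibitem[Nagler(2026)]{nagler}
T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693, 2026.

\bibitem[Petersen and Voigtlaender(2018)]{pv}
P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth functions using deep
ReLU neural networks. \textit{Neural Networks}, 108:296--330, 2018.

\bibitem[Petersen and Zech(2024)]{pz}
P.~Petersen and J.~Zech. Mathematical theory of deep learning. arXiv:2407.18384, 2024.

\bibitem[Schmidt-Hieber(2020)]{schmidt}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation
function. \textit{Annals of Statistics}, 48:1875--1897, 2020.

\bibitem[Shen and Wong(1994)]{shen}
X.~Shen and W.~H. Wong. Convergence rate of sieve estimates.
\textit{Annals of Statistics}, 22:580--615, 1994.

\bibitem[Steinwart and Scovel(2007)]{steinwart}
I.~Steinwart and C.~Scovel. Fast rates for support vector machines using Gaussian kernels.
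\textit{Annals of Statistics}, 35:575--607, 2007.

\bibitem[Tsybakov(2004)]{tsybakov}
A.~B. Tsybakov. Optimal aggregation of classifiers in statistical learning.
\textit{Annals of Statistics}, 32:135--166, 2004.

\bibitem[van Erven et~al.(2015)]{erven}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in
statistical and online learning. \textit{Journal of Machine Learning Research}, 16:1793--1861, 2015.

\bibitem[Yarotsky(2017)]{yarotsky}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks.
\textit{Neural Networks}, 94:103--114, 2017.

\bibitem[Zhang(2004)]{zhang04}
T.~Zhang. Statistical behavior and consistency of classification methods based on convex risk
minimization. \textit{Annals of Statistics}, 32:56--85, 2004.

\bibitem[Zhang et~al.(2025)]{zhang25}
Z.~Zhang, L.~Shi, and D.-X. Zhou. Optimal convergence rates of deep neural network classifiers.
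arXiv:2506.14899, 2025.

\end{thebibliography}

\end{document}
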